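\documentclass[onecolumn]{autart}

\usepackage{natbib}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{When Do Regression Metamodels Help Subset Selection? Order-Optimal Partitions and a Critical Subset Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Simulation optimization; ranking and selection; subset selection; regression; partitioned domains; large deviations.
\end{keyword}

\begin{abstract}
We study exact selection of the top $m$ of $t$ designs on a regular grid in a fixed dimension $d$, under normal noise with a known common variance. The mean performance is only assumed to be H\"older smooth of order $\beta>1$, so a piecewise polynomial metamodel is biased. For every response whose H\"older constant is at most half the assumed bound, and for every $m$, we determine the optimal large deviations rate of false selection up to a constant factor, and we attain it with an explicit multilevel partition. We then find when smoothness improves on model-free allocation. Suppose that $\beta>2$, that the response has a unique nondegenerate interior minimum, and that $m=o(t)$. For typical grid offsets and subset sizes there is a critical size $m^*$. Far below it, the ratio of the two optimal rates diverges. Far above it, the ratio tends to one if $d\ge2$ and stays bounded if $d=1$. With bounded third derivatives, $m^*=t^{1/(d+1)}$ for $d\le5$, and $m^*\le\sqrt t$ for all $d$. For a one-dimensional quadratic response we also obtain the exact asymptotic rate and support designs. Finally, a sequential algorithm that is given neither the partition nor the smoothness attains the optimal budget up to logarithmic factors and a start-up cost.
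\end{abstract}

\end{frontmatter}

\section{Introduction}

Stochastic simulation is often the only way to evaluate the design of a complex system, and each evaluation is noisy and expensive. When the designs come from discretizing continuous parameters, there are many of them and neighbors perform alike. It is then natural to simulate a few designs and predict the others.

This paper concerns the ranking and selection (R\&S) problem of finding the best $m$ among $t$ designs. Model-free optimal computing budget allocation (OCBA) rules for this problem were given by \cite{chen2008} and \cite{gao2016}, the latter in the large deviations framework of \cite{glynn2004}. For $m=1$, \cite{brantley2013} introduced a quadratic metamodel, and \cite{brantley2014} and \cite{xiao2015} fitted one quadratic in each part of a partitioned domain. Our starting point is \cite{gao2019}, who carried this approach over to subset selection and reported large savings.

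These metamodel analyses take the partition as given and the quadratic model as exact. Their motivation, however, is that a smooth response is nearly quadratic on small cells. Small cells reduce bias but cost replications, and an exact model does not show this trade-off. Three questions are left open. How should the domain be partitioned? How much can be saved once the bias is counted? Does the saving survive when a subset is wanted instead of one design?

The closest results come from the bandit and zeroth-order optimization literature. \cite{garivier2016} express the optimal budget through a max-min program, and \cite{reda2021} study such a program for top-$m$ selection with a misspecified linear model. \cite{mason2021} treat level sets by experimental design. For finding one near-optimal point, multiscale packing sums describe the cost of certified Lipschitz optimization \citep{bachoc2021,montbrun2024,zhao2026}. \cite{wang2018} give local minimax rates for H\"older functions with regular level sets, and \cite{polyak1990} show that higher smoothness speeds up strongly convex minimization. To our knowledge, none of this work determines how the value of smoothness depends on $m$.

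Our first contribution solves the max-min allocation problem for a H\"older class up to a constant factor (Theorem 1). The result holds for all grids, all $m$ and all responses whose H\"older constant is at most half the assumed bound. Polynomial metamodels on a multilevel partition attain the optimal order.

The second and main contribution is a critical subset size (Theorem 2). Take a response of smoothness $\beta>2$ with a unique nondegenerate interior minimum, a random grid offset, and a random subset size of a given order $o(t)$. Below the critical size, metamodels save an unbounded factor. Above it, and for $d\ge2$, the optimal rate is $1+o(1)$ times the model-free rate, whatever use is made of the smoothness. For a one-dimensional quadratic response we compute the whole transition with its constants (Theorem 3).

The third contribution is a fixed-budget algorithm that chooses its own partitions. It is optimal up to logarithmic factors and a start-up cost, and one factor $\log t$ cannot be removed in general (Theorem 4).

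Section 2 derives the optimal partition, and Section 3 the critical subset size. Section 4 gives the algorithm, Section 5 works out two examples, and Section 6 concludes. All proofs are in the appendix.

\section{Subset Selection Strategy for Smooth Responses}

\subsection{Problem formulation}

Smaller means are better. We write $|\cdot|$ for the maximum norm and $B(x,\rho)$ for its closed balls, and we use the following notation.

\begin{itemize}
\item[] $\mathcal X$: the $t=k^d$ designs $(i+u)/k$, $i\in\{0,\dots,k-1\}^d$, with offset $u\in[0,1)^d$;
\item[] $f(x)$: mean performance of design $x$;
\item[] $S_o$, $S_n$: the set of the top $m$ designs, $1\le m<t$, and its complement;
\item[] $b$, $b'$: the designs of rank $m$ and $m+1$;
\item[] $\gamma$: the gap $f(b')-f(b)$, assumed positive;
\item[] $D(x)$: the margin $|f(x)-f(b)|+\gamma$;
\item[] $n$, $\alpha_x$: the total budget and the proportion given to $x$.
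\end{itemize}

A replication at $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma$ known. The probability of returning $S_o$ is $PCS$, and $PFS=1-PCS$. We call $(x,y)\in S_o\times S_n$ a \emph{cross pair} and put $\Delta_{xy}=f(y)-f(x)$. Every cross pair satisfies
\begin{equation}\label{eq:cross}
D(x)\le\Delta_{xy},\qquad D(y)\le2\Delta_{xy}.
\end{equation}

Fix a metamodel degree $p\ge1$, and let $k\ge p+1$ and $1<\beta\le p+1$. Put $p_0=\lceil\beta\rceil-1$. The class $\mathcal F(\beta,L)$ consists of the functions $g\in C^{p_0}([0,1]^d)$ whose partial derivatives of order $p_0$ satisfy
$$|\partial^{v}g(x)-\partial^{v}g(y)|\le L|x-y|^{\beta-p_0}.$$
The main case is $p=2$, $\beta=3$. There $L$ bounds the third derivatives, so it measures how far the response is from quadratic, and $L=0$ is the exact quadratic model. We let $L=\infty$ denote the class of all functions, which is the model-free problem. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,p,\beta$, and $\asymp$ means equality up to such constants.

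\subsection{The large deviations allocation problem}

Let $f\in\mathcal F(\beta,L)$. An \emph{alternative} is a function $g\in\mathcal F(\beta,L)$ with $g(x)\ge g(y)$ for some cross pair $(x,y)$ of $f$. Define
\begin{equation}\label{eq:rate}
R(\boldsymbol\alpha)=\inf_{g\text{ alternative}}\ \sum_{x\in\mathcal X}\alpha_x\frac{(g(x)-f(x))^2}{2\sigma^2},
\qquad
\frac1{T_L}=\max_{\boldsymbol\alpha}R(\boldsymbol\alpha).
\end{equation}
Standard arguments show that this is the right objective. In the next lemma, guarantees on $\mathcal F(\beta,L)$ refer to its members that have a unique top-$m$ set.

\emph{Lemma 1:} \emph{Under a static allocation $\boldsymbol\alpha$, selecting the top $m$ designs of a least squares fit over $\mathcal F(\beta,L)$ gives $\liminf_n-n^{-1}\log PFS\ge R(\boldsymbol\alpha)$. No selection rule that is consistent on $\mathcal F(\beta,L)$ has a larger rate than $R(\boldsymbol\alpha)$. Any sequential procedure with $PCS\ge1-\delta$ on $\mathcal F(\beta,L)$, where $\delta<1/2$, uses on average at least $T_L\log(1/(2.4\delta))$ replications under $f$.}

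Thus $T_L$ is the optimal budget per unit of $\log(1/PFS)$. The ratio $T_\infty/T_L\ge1$ is the \emph{gain} that smoothness offers over the best model-free allocation.

It is convenient to rescale (\ref{eq:rate}). Call a measure $\mu$ on $\mathcal X$ \emph{feasible} if $\sum_x\mu_x(g(x)-f(x))^2\ge2\sigma^2$ for every alternative $g$. Then $T_L$ is the least mass of a feasible measure. For $L=\infty$, feasibility means
\begin{equation}\label{eq:free}
\frac1{\mu_x}+\frac1{\mu_y}\le\frac{\Delta_{xy}^2}{2\sigma^2}\quad\text{for all cross pairs.}
\end{equation}
By (\ref{eq:cross}), $\mu_x=16\sigma^2/D(x)^2$ satisfies (\ref{eq:free}). Pairing $x$ with $b$ or $b'$ shows that $\mu_x\ge2\sigma^2/D(x)^2$ is necessary. Hence
\begin{equation}\label{eq:Tinf}
2\sigma^2\sum_xD(x)^{-2}\le T_\infty\le16\sigma^2\sum_xD(x)^{-2}.
\end{equation}

\subsection{Order-optimal partition and allocation}

Let $0\le L<\infty$. For each level $j\in\mathbb Z$ put
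$$a_j=\sigma2^{-j},\qquad \ell_j=\min\{1,(a_j/L)^{1/\beta}\},\qquad e_j(\rho)=a_j\min\{1,\rho/\ell_j\},$$
with $\ell_j=1$ if $L=0$. A polynomial fits the response to accuracy of order $a_j$ on a cell of width $\ell_j$. Such a fit compares two designs at distance $\rho$ with an error of order $e_j(\rho)$. The error is smaller for close designs, because their fitting errors largely cancel. Since $a_j/\ell_j=\max\{a_j,L^{1/\beta}a_j^{1-1/\beta}\}$, we have
\begin{equation}\label{eq:scale}
\ell_j\le\ell_{j-1}\le2\ell_j,\qquad 2^{1-1/\beta}e_j\le e_{j-1}\le2e_j.
\end{equation}
The designs that level $j$ cannot separate from $b$ form the set
$$U_j=\{x\in\mathcal X: D(x)\le e_j(|x-b|)\}.$$
These sets decrease with $j$ and are eventually empty. Let $N_j$ be the largest number of points of $U_j$ at mutual distances at least $\ell_j$, and define
\begin{equation}\label{eq:H}
H=\sum_{j\in\mathbb Z}4^jN_j.
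\end{equation}

We next specify the metamodels. Let $K=\lceil\log_2k\rceil$. For $w\in\{2^{-K},\dots,1/2,1\}$, divide $[0,1)^d$ into half-open cubes of width $w$, called \emph{cells}. Cells that contain no design are ignored.

A cell $Q$ of width $2^{-K}$ contains one design. This is its support design, and the fit $\hat f_Q$ is the value observed there. For a wider cell put $\tau=\max\{1,\lfloor kw/(2p)\rfloor\}/k$, so that $w/(4p)\le\tau\le w$ and $p\tau\le(k-1)/k$. Its support designs are a fixed product array of $(p+1)^d$ designs with spacing $\tau$, whose convex hull contains a design of $Q$. The fit $\hat f_Q$ is the polynomial of degree at most $p$ in each variable that interpolates the observed values. For $d=1$ and $p=2$, it is a quadratic through three support designs.

For distinct designs $x\in Q$ and $y\in Q'$ in cells of width $w$, we estimate $f(y)-f(x)$ by
$$\hat d(x,y)=\begin{cases}\hat f_Q(y)-\hat f_Q(x),&|x-y|<w,\\ \hat f_{Q'}(y)-\hat f_Q(x),&\text{otherwise.}\end{cases}$$
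Let $w_j=\max\{2^{-K},2^{\lfloor\log_2\ell_j\rfloor}\}$, and note that $w_j>\ell_j/2$.

\emph{Lemma 2:} \emph{Let $g\in\mathcal F(\beta,L)$ and $w\le w_j$. Suppose that the values observed at the support designs of $Q$ and $Q'$ are within $a_j$ of $g$. Then
$$|\hat d(x,y)-(g(y)-g(x))|\le C_1a_j\min\{1,|x-y|/w\},$$
where $C_1\ge2$ depends only on $d$ and $p$.}

Let $s$ be the least integer with $2^{(s-1)(1-1/\beta)}\ge16C_1$.

\begin{theorem}
Let $0\le L<\infty$ and $f\in\mathcal F(\beta,L/2)$. Then
$$cH\le T_L\le CH,$$
with constants that depend only on $d,p,\beta$. The following allocation has rate at least $1/(CH)$. For every $j$ with $U_{j-s}\neq\emptyset$, take the cells of width $w_j$ that meet $U_{j-s}\cup\{b\}$, and add weight $4^j$ to each of their support designs. Then normalize the weights.
\end{theorem}

The partition is refined only where membership in the subset is still in doubt. Between the coarsest and the finest width, a cell of width $w$ receives a budget of order $w^{-2\beta}$, up to a common factor. For quadratic metamodels, halving a cell thus multiplies its budget by about $64$. As in \cite{gao2019}, all comparisons refer to the design of rank $m$, and the theorem shows that this loses at most a constant factor. The sum (\ref{eq:H}) resembles the packing sums of \cite{bachoc2021} and \cite{montbrun2024}. It differs from them through the factor $\min\{1,|x-b|/\ell_j\}$, which drives the dependence on $m$ studied next.

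\section{The Critical Subset Size}

\subsection{Problem formulation}

We now fix the response and refine the grid. In this section and its proofs, constants may also depend on $f$, $L$ and $\sigma$.

\emph{Assumption 1:} \emph{We have $\beta>2$, $0<L<\infty$ and $f\in\mathcal F(\beta,L/2)$. The function $f$ has a unique minimizer $x^*$ on $[0,1]^d$. This point is interior, and the Hessian there is positive definite.}

For particular offsets and subset sizes, an accidental near tie can make $\gamma$ arbitrarily small. We therefore describe typical instances. Let $t\to\infty$, and let $M=M_t\ge1$ be integers with $M/t\to0$. Draw the offset $u$ uniformly from $[0,1)^d$, and independently draw $m$ uniformly from $\{M,\dots,2M-1\}$. Random translation of a lattice is a classical device \citep{kendall1948}. We write $V\asymp_PW$ if $V/W$ and $W/V$ are both bounded in probability. Put
$$r=(M/t)^{1/d},\qquad\bar\gamma=r^2/M,\qquad \Psi=t\int_r^1\rho^{d-5}\,d\rho.$$

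\emph{Lemma 3:} \emph{Under Assumption 1, $\gamma>0$ almost surely for large $t$, and $\gamma\asymp_P\bar\gamma$. Moreover $\sum_xD(x)^{-2}\asymp_P\bar\gamma^{-2}+\Psi$, and there is a design $x$ with $D(x)=O_P(\bar\gamma)$ and $|x-b|\asymp_Pr$.}

The optimal subset has diameter at most of order $r$. By the last assertion, one of the hardest comparisons spans a distance of that order. A metamodel can speed up this comparison by more than a constant only if it is accurate on a cell much wider than $r$.

\subsection{Asymptotic gain from metamodels}

Define
\begin{equation}\label{eq:mstar}
m_1=t^{\frac{\beta-2}{d+\beta-2}},\qquad
m^*=\begin{cases}m_1,&d\le4,\\ \max\big\{m_1,\ t^{\frac{d-4}{2d-4}}\big\},&d\ge5.\end{cases}
\end{equation}

\begin{theorem}
Let Assumption 1 hold, and let $u$ and $m$ be random as above, with $M/t\to0$.

(a) The optimal budgets satisfy
$$T_L\asymp_P\bar\gamma^{-2}\min\Big\{1,\Big(\frac M{m_1}\Big)^{\frac{2(d+\beta-2)}{d(\beta-1)}}\Big\},\qquad T_\infty\asymp_P\bar\gamma^{-2}+\Psi.$$

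(b) If $M/m^*\to0$, then $T_\infty/T_L\to\infty$ in probability.

(c) If $M/m^*\to\infty$, then $T_\infty/T_L\to1$ in probability for $d\ge2$, and $T_\infty/T_L=O_P(1)$ for $d=1$.
\end{theorem}

The two terms in (\ref{eq:mstar}) correspond to two uses of a metamodel. Below $m_1$, it sharpens the decisive comparisons by sampling far outside the subset. It also screens out distant designs, at a saving of order $\Psi$, and in high dimension this is the last benefit to disappear. By Lemma 1, part (c) restricts all consistent static rules and the expected budget of all valid sequential procedures, including those based on splines or kriging.

\subsection{Exact solution in one dimension}

Suppose now that $f$ is quadratic, while the procedure has to remain valid on $\mathcal F(3,L)$.

\begin{theorem}
Let $d=1$, $\beta=3$, $0<L<\infty$ and $f(x)=\kappa(x-x^*)^2$, with $\kappa>0$ and $0<x^*<1$. Let $t\to\infty$ along any sequence of offsets and subset sizes with $m=o(t)$ and $\liminf\gamma t^2/m>0$. Put $\rho=m/t$, $\bar x=(b+b')/2$ and
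$$(h,A)=\begin{cases}\Big(\sqrt{\dfrac{2\gamma}{L\rho}+\dfrac{\rho^2}{12}},\ \dfrac{Lh^3}3\Big),&\gamma>L\rho^3/12,\\[2ex](\rho/2,\ \gamma/2),&\gamma\le L\rho^3/12.\end{cases}$$
Then $T_L=(2+o(1))\sigma^2/A^2$. An asymptotically optimal allocation gives proportion $1/2-o(1)$ to each of two designs within $1/t$ of $\bar x\pm h$, and spreads the remainder equally.
\end{theorem}

Under an exact quadratic model, the support extends to the boundary of the partition \citep{brantley2013,gao2019}. Theorem 3 says how far it should extend when the model is approximate. Once $\gamma\le L\rho^3/12$, the support designs are $b$ and $b'$ themselves. The least favorable perturbation is the Euler spline from the inequality of \cite{kolmogorov1939}. Designs that are robust to smooth departures from a regression model were studied for estimation by \cite{sacks1984}.

\section{Sequential Budget Allocation Algorithm}

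The allocation in Theorem 1 depends on $f$, $\beta$ and $L$. The algorithm below needs only $n$, $\sigma$, $p$ and a target error probability $\delta\le1/4$. At each accuracy it uses the finest partition that it can afford. It then widens the cells to sharpen comparisons between close designs.

Accepting and rejecting designs in rounds is standard \citep{bubeck2013}. Decisions are never reversed, as in the adaptation scheme of \cite{locatelli2017}. Spreading a budget over scales in place of knowing the smoothness also appears in \cite{bartlett2019}.

Put $I=\lceil\log_4t\rceil$, $J=I+K+2$ and $\lambda=\log(2tJ/\delta)$. Put $q=\lceil\log_2(8C_1)\rceil$ and $C_2=((p+1)(2^{q+2}+1))^d$. Let $j^*$ be the largest integer with $6C_24^{j^*}\lambda\le n/J$. The algorithm keeps a set $V$ of undecided designs, and $m'$ denotes $m$ minus the number of accepted designs.

\noindent\textbf{(1) Stage $(j,w)$}

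\noindent\textbf{SIMULATE:} Take $\lceil2\cdot4^j\lambda\rceil$ new replications at each support design of the cells of width $w$ that meet $V$. The stage is \emph{affordable} if this requires at most $n/J$ replications.

\noindent\textbf{COMPARE:} Fit the metamodels to the new sample means. For distinct $x,y\in V$, say that $x$ beats $y$ if $\hat d(x,y)>C_1a_j\min\{1,|x-y|/w\}$.

\noindent\textbf{UPDATE:} Accept each design that beats at least $|V|-m'$ designs. Reject each other design that is beaten by at least $m'$ designs. Then update $V$ and $m'$.

\noindent\textbf{(2) Main algorithm}

\noindent\textbf{INITIALIZE:} $V\leftarrow\mathcal X$.

\noindent\textbf{LOOP 1:} For $j=j^*-I,\dots,j^*$, run stage $(j,w)$ with the smallest affordable $w$, if there is one.

\noindent\textbf{LOOP 2:} For $w=2^{-K},\dots,1/2,1$, run stage $(j^*,w)$ if it is affordable.

\noindent\textbf{OUTPUT:} The accepted designs if there are exactly $m$, and otherwise any $m$ designs.

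\begin{theorem}
(a) The algorithm uses at most $n$ replications. It has $PCS\ge1-\delta$ whenever, for some $1<\beta\le p+1$ and $L<\infty$, we have $f\in\mathcal F(\beta,L)$ and
\begin{equation}\label{eq:budget}
n\ge C\log t\,\big(H\log(t/\delta)+G\big),\qquad G=\min\{t,(1+L/\sigma)^{d/\beta}\}.
\end{equation}

(b) Let $\beta>2$ and $m=1$. For every grid there are a number $H_0\ge1$ and finitely many responses with the following properties. Each lies in some $\mathcal F(\beta,L)$ with $L\le\sigma$, and has $H\le H_0$ for that $L$. Any procedure with budget $n$ and $PCS\ge1-\delta$ on all of them has $n\ge cH_0\log t\,\log(1/\delta)$.
\end{theorem}

The start-up term $G$ arises because each support design needs at least one replication. For $\delta\le1/t$, part (b) shows that the logarithmic factors multiplying $H$ in (\ref{eq:budget}) cannot be improved in general. Also $H\le\frac43\sigma^2\sum_xD(x)^{-2}\le T_\infty$ for every $L$, and any values on the grid extend to a member of some $\mathcal F(\beta,L)$. Hence, for an arbitrarily rough response, (\ref{eq:budget}) still suffices with $T_\infty$ and $t$ in place of $H$ and $G$.

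\section{Examples}

The following examples are analytical, and both use $\beta=3$.

\begin{itemize}
\item Example 1: In Theorem 3, write $\gamma=\theta\kappa m/t^2$. The factor $\theta\in(0,1]$ depends on the offset and is assumed to stay away from zero. Then
$$T_L\sim\frac{9L\sigma^2t^3}{4\theta^3\kappa^3}\quad\text{if }m=o(\sqrt t),\qquad T_L\sim\frac{8\sigma^2t^4}{\theta^2\kappa^2m^2}\quad\text{if }m\ge\sqrt{12\theta\kappa t/L}.$$
The model-free budget has order $t^4/m^2$. For the exact quadratic model, Theorem 1 gives $T_0\asymp t^2$. The exact model therefore promises an unbounded gain for all $m=o(t)$. Any fixed $L>0$ confines that gain to $m=o(\sqrt t)$.

\item Example 2: Under Assumption 1, the exponent of $t$ in $m^*$ is as follows.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$d$&1&2&3&4&5&6&8&$\to\infty$\\
\midrule
exponent&$1/2$&$1/3$&$1/4$&$1/5$&$1/6$&$1/4$&$1/3$&$\to1/2$\\
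\bottomrule
\end{tabular}
\end{center}
For $d=2$, the typical gain has order $\max\{1,t^{1/2}m^{-3/2}\}$.
\end{itemize}

\section{Conclusions}

For a smooth response, polynomial metamodels on a multilevel partition attain the best possible order of the false selection rate. Near a nondegenerate minimum, their advantage over model-free allocation is typically unbounded for small subsets. In dimension two or more, it vanishes beyond the critical size (\ref{eq:mstar}).

These results concern exact selection on a regular grid, with a common known variance and a fixed dimension. We have not analyzed indifference zones, under which the critical size may differ. The constants of the algorithm are conservative, and we have not tested it numerically.

\newpage
\appendix

\section*{Proof of Lemma 1}

Let $n_x$ be the sample sizes, $\bar Y$ the sample means, and $\|g\|^2=\sum_xn_xg(x)^2$. The values that the class takes on the sampled designs form a convex set. This set is closed: for finite $L$ it is the sum of a subspace of polynomials and a compact set. Projection onto it is a contraction, so a least squares fit $\hat g$ satisfies $\|\hat g-f\|\le\|\bar Y-f\|$. A false selection makes $\hat g$ an alternative, which forces $\|\bar Y-f\|^2/\sigma^2\ge(2-o(1))nR(\boldsymbol\alpha)$. The left side is chi-squared with at most $t$ degrees of freedom. This proves the first claim.

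Lemma 1 of \cite{kaufmann2016} states that, for an almost surely terminating procedure and an event $E$ determined at termination,
\begin{equation}\label{eq:kl}
\sum_x\mathbb E_f[n_x]\frac{(f(x)-g(x))^2}{2\sigma^2}\ge\mathrm{kl}(P_f(E),P_g(E)).
\end{equation}
Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(\delta,1-\delta)\ge\log(1/(2.4\delta))$. Adding a linear function preserves the class, so every alternative is a limit of alternatives $g$ with a unique top-$m$ set different from $S_o$. For such a $g$, let $E$ be the event that the output is not $S_o$. Then (\ref{eq:kl}) gives the third claim. For a consistent rule we have $P_g(E)\to1$, and (\ref{eq:kl}) with $f$ and $g$ exchanged gives the second claim.

\section*{Proof of Lemma 2}

If $w=2^{-K}$, then $|x-y|\ge w$ and the error is at most $2a_j$. Otherwise $w\le\ell_j$, so $Lw^\beta\le a_j$. Let $\pi$ be the Taylor polynomial of $g$ at $x$ of degree $p_0\le p$. Then $|g(z)-\pi(z)|\le d^pL|z-x|^\beta$.

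The support designs of $Q$ lie within $(p+1)w$ of $x$. Hence $\hat f_Q-\pi$ interpolates values of size at most $Ca_j$. The spacing is at least $w/(4p)$, so on $B(x,w)$ the Lagrange basis polynomials are bounded by $C$ and their gradients by $C/w$. These constants depend only on $d$ and $p$.

It follows that $|\hat f_Q(x)-g(x)|\le Ca_j$, and likewise at $y$. This settles the case $|x-y|\ge w$. If $|x-y|<w$, the error is at most $Ca_j|x-y|/w+d^pL|x-y|^\beta$, and $L|x-y|^\beta\le a_j|x-y|/w$.

\section*{Proof of Theorem 1}

\emph{Upper bound.} Let $\mu$ be the weights before normalization. The set $U_{j-s}$ is covered by $N_{j-s}$ balls of radius $\ell_{j-s}\le2^{s+1}w_j$. So level $j$ uses at most $CN_{j-s}$ cells, and $\mu$ has mass at most $CH$.

Take $g\in\mathcal F(\beta,L)$ and put $\phi=g-f$. Suppose that, for every $j$, $|\phi|\le a_j$ at all support designs used at level $j$. For $x\ne b$, let $i$ be the largest level with $x\in U_i$, and put $j=i+s$. Level $j$ uses the cells of both $x$ and $b$. Apply Lemma 2 to $\phi/2\in\mathcal F(\beta,L)$, with all observed values equal to zero. Together with (\ref{eq:scale}) and the choice of $s$, this gives
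$$|\phi(x)-\phi(b)|\le4C_1e_j(|x-b|)\le\tfrac14e_{i+1}(|x-b|)<\tfrac14D(x).$$
By (\ref{eq:cross}), $|\phi(x)-\phi(y)|\le\frac34\Delta_{xy}$ for every cross pair. So $g$ is not an alternative.

Every alternative therefore has $|\phi|>a_j$ at a support design of some level $j$, and so $\sum_x\mu_x\phi(x)^2\ge4^ja_j^2=\sigma^2$. Thus $2\mu$ is feasible.

\emph{Lower bound.} Let $\phi\in\mathcal F(\beta,L/2)$, and suppose that neither $f+\phi$ nor $f-\phi$ is an alternative. Then $|\phi(x)-\phi(y)|<\Delta_{xy}$ for all cross pairs. For $x\in S_n$, this gives $|\phi(x)-\phi(b)|<D(x)$. For $x\in S_o$, passing through $b'$ gives $|\phi(x)-\phi(b)|<D(x)+\gamma\le2D(x)$. Consequently,
\begin{equation}\label{eq:flip}
|\phi(x)-\phi(b)|\ge2D(x)\text{ for some }x\quad\Longrightarrow\quad\text{one of }f\pm\phi\text{ is an alternative.}
\end{equation}

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. Let $\Lambda\ge1$ be a constant. Given $x\in U_j$, choose a coordinate $i$ with $|x_i-b_i|=|x-b|$, and define
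$$\phi(z)=\begin{cases}2a_j(z_i-x_i),&\ell_j=1,\\ 2a_j\,\psi\big(\frac{z-x}{\Lambda\ell_j}\big),&\ell_j<1,\ |x-b|\ge\Lambda\ell_j,\\ 2a_j\frac{z_i-x_i}{\ell_j}\,\psi\big(\frac{z-x}{2\Lambda\ell_j}\big),&\ell_j<1,\ |x-b|<\Lambda\ell_j.\end{cases}$$
In each case $|\phi(x)-\phi(b)|\ge2e_j(|x-b|)\ge2D(x)$. On the unit cube, $|\phi|\le4\Lambda a_j$ and $\phi$ vanishes outside $B(x,2\Lambda\ell_j)$.

The H\"older constant of $\phi$ is zero in the first case. In the other two cases $a_j=L\ell_j^\beta$, so the constant is at most $CL\Lambda^{1-\beta}$. Since $\beta>1$, we can fix $\Lambda$ to make this at most $L/2$. By (\ref{eq:flip}), every feasible $\mu$ then satisfies
\begin{equation}\label{eq:ball}
\mu(B(x,2\Lambda\ell_j))\ge4^j/(8\Lambda^2)\qquad\text{for all }j\text{ and }x\in U_j.
\end{equation}

It remains to add these requirements without counting any mass twice. For each $j$, take the balls in (\ref{eq:ball}) around $N_j$ points of $U_j$ at mutual distances at least $\ell_j$. Examine all the balls in order of decreasing $j$, and keep a ball if it is disjoint from those already kept.

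Every ball of level $j$ meets a kept ball of some level $j'\ge j$. Since $\ell_{j'}\le\ell_j$, that kept ball meets at most $(8\Lambda+1)^d$ balls of level $j$. Therefore
$$H\le(8\Lambda+1)^d\sum_{\text{kept balls}}\ \sum_{j\le j'}4^j\le C\sum_{\text{kept balls}}4^{j'}\le C\mu(\mathcal X),$$
where $j'$ is the level of the kept ball. This proves $H\le CT_L$.

\section*{Proof of Lemma 3}

Throughout, $t$ is large. Assumption 1 gives $f(z)-f(x^*)\asymp|z-x^*|^2$ on the cube, and $f$ is strongly convex near $x^*$. Note that $1/k\le r\to0$.

The ball $B(x^*,2r)$ contains at least $2M$ designs, so the best $2M$ designs satisfy $f-f(x^*)\le Cr^2$. Averaging over $m$ gives
\begin{equation}\label{eq:gap}
\mathbb E\gamma\le C\bar\gamma.
\end{equation}
For a large constant $C_0\ge1$, the ball $B=B(x^*,C_0r)$ contains these $2M$ designs, and
\begin{equation}\label{eq:far}
|x-b|\ge r,\qquad D(x)\asymp|x-x^*|^2\asymp|x-b|^2\qquad\text{for }x\in\mathcal X\setminus B.
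\end{equation}
Summing over dyadic shells gives $\sum_{x\notin B}D(x)^{-2}\asymp\Psi$.

We next count near ties. Let $Z(a,\rho)$ be the number of ordered pairs of distinct designs $x,y$ with $x\in B$, $|x-y|\le\rho$ and $|f(x)-f(y)|\le a$. Here $\rho\le2C_0r$.

Fix a nonzero $v\in k^{-1}\mathbb Z^d$ with $|v|\le\rho$. By strong convexity, the derivative of $z\mapsto f(z+v)-f(z)$ in the unit direction of $v$ is at least $c|v|$ on $B$. So the set of $z\in B$ with $|f(z+v)-f(z)|\le a$ has volume at most $Cr^{d-1}a/|v|$. The expected number of designs in this set is $t$ times its volume. For $d\ge2$ we have $\sum_{0<|v|\le\rho}|v|^{-1}\le Ct\rho^{d-1}$, and hence
\begin{equation}\label{eq:pairs}
\mathbb EZ(a,\rho)\le CM\,\frac a{\bar\gamma}\Big(\frac\rho r\Big)^{d-1}\qquad(d\ge2).
\end{equation}

Let $W(a)$ count the designs $x\in B\setminus\{b\}$ with $|f(x)-f(b)|\le a$. We claim that, for every $d$,
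\begin{equation}\label{eq:count}
\mathbb EW(a)\le Ca/\bar\gamma.
\end{equation}
Given $u$, each design equals $b$ with probability at most $1/M$. So (\ref{eq:pairs}) proves the claim for $d\ge2$.

Let $d=1$ and fix a small $c_0<1$. The same argument covers the differences with $c_0r\le|v|\le2C_0r$, because their sum of $|v|^{-1}$ is at most $Ct$. Smaller differences exist only if $M\ge2$. In that case $|b-x^*|\ge cr$, because $b$ has rank at least $M$. If $c_0$ is small enough, $f'$ has constant sign and $|f'|\ge cr$ on $B(b,c_0r)$. This ball thus contributes at most $Cak/r=Ca/\bar\gamma$ to $W(a)$, and (\ref{eq:count}) follows.

Now $P(\gamma\le a)\le\mathbb EW(a)\le Ca/\bar\gamma$. So $\gamma>0$ almost surely, and (\ref{eq:gap}) gives $\gamma\asymp_P\bar\gamma$. Also
\begin{equation}\label{eq:trunc}
\mathbb E\sum_{x\in B}\max\{D(x),a\}^{-2}\le\frac1{a^2}+\int_a^\infty\frac{2\,\mathbb EW(z)}{z^3}\,dz\le\frac1{a^2}+\frac C{a\bar\gamma}.
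\end{equation}
Take $a$ to be a small multiple of $\bar\gamma$, and recall that $D(x)\ge\gamma=D(b)$. Markov's inequality gives $\sum_{x\in B}D(x)^{-2}\asymp_P\bar\gamma^{-2}$. This proves the assertion about the sum.

For the last assertion with $d\ge2$, take $x=b'$, so that $D(x)=2\gamma$. By (\ref{eq:gap}) and (\ref{eq:pairs}), for all $A>0$ and $0<\theta\le1$,
$$P(|b'-b|\le\theta r)\le C/A+CA\theta^{d-1}.$$
This is small when $A$ is large and then $\theta$ is small. For $d=1$, the set $S_o$ consists of consecutive designs. Its two outside neighbors have $D\le Cr/k=C\bar\gamma$, and one of them is at distance at least $r/2$ from $b$.

\section*{Proof of Theorem 2}

\emph{(a)} The formula for $T_\infty$ follows from (\ref{eq:Tinf}) and Lemma 3. For $T_L$, we estimate $H$ and apply Theorem 1.

Let $j_0$ be the largest level with $e_{j_0}(r)\ge\bar\gamma$. Since $\bar\gamma/r\to0$, we have $a_{j_0}\asymp\max\{\bar\gamma,(\bar\gamma/r)^{\beta/(\beta-1)}\}$. Thus
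\begin{equation}\label{eq:j0}
4^{j_0}\asymp\bar\gamma^{-2}\min\{1,(r^\beta/\bar\gamma)^{2/(\beta-1)}\},\qquad r^\beta/\bar\gamma=(M/m_1)^{(d+\beta-2)/d}.
\end{equation}
It suffices to prove $H\asymp_P4^{j_0}$. By (\ref{eq:scale}), the design supplied by Lemma 3 belongs to $U_j$ for some $j\ge j_0-O_P(1)$. This gives the lower bound.

For the upper bound, let $x\in U_j$. If $x\in B$, then $\gamma\le e_j(2C_0r)\le2C_0e_j(r)$. If $x\notin B$, put $\rho=|x-b|\ge r$. Then (\ref{eq:far}) gives $c\rho^2\le e_j(\rho)\le(\rho/r)e_j(r)$, so $e_j(r)\ge cr^2\ge c\bar\gamma$. By (\ref{eq:scale}), the largest nonempty level is therefore at most $j_0+O_P(1)$.

If $\ell_j=1$, then $N_j\le1$. If $r\le\ell_j<1$, then $a_j\le L\ell_j^2$, so (\ref{eq:far}) gives $U_j\subset B(x^*,C\ell_j)$ and $N_j\le C$. Together these levels contribute $O_P(4^{j_0})$ to $H$.

If $\ell_j<r$, then $a_j<Lr^\beta=o(r^2)$, so $U_j\subset B$. Since $x\in U_j$ implies $D(x)\le a_j$, these levels contribute at most $\frac43\sigma^2\sum_{x\in B}D(x)^{-2}=O_P(\bar\gamma^{-2})$. They are all empty unless $r^\beta\ge\gamma/L$. By (\ref{eq:j0}) and $\gamma\asymp_P\bar\gamma$, their contribution is also $O_P(4^{j_0})$.

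\emph{(b)} Part (a) gives
\begin{equation}\label{eq:gain}
\frac{T_\infty}{T_L}\asymp_P(1+\bar\gamma^2\Psi)\max\Big\{1,\Big(\frac{m_1}M\Big)^{\frac{2(d+\beta-2)}{d(\beta-1)}}\Big\},
\end{equation}
where
$$\bar\gamma^2\Psi\asymp\begin{cases}1/M,&d\le3,\\ \log(t/M)/M,&d=4,\\ \big(t^{\frac{d-4}{2d-4}}/M\big)^{\frac{2d-4}d},&d\ge5.\end{cases}$$
If $M/m^*\to0$, one of the two factors in (\ref{eq:gain}) diverges.

\emph{(c)} Now $\bar\gamma^2\Psi\to0$ and $\bar\gamma/r^\beta\to0$. The case $d=1$ follows from (\ref{eq:gain}), so let $d\ge2$.

Fix $A\ge1$. Put $a=A\bar\gamma$ and $Y=\{x\in\mathcal X:D(x)\le a\}$. Since $M\to\infty$, (\ref{eq:far}) gives $Y\subset B$ for large $t$. Let $\psi_x=\psi((\cdot-x)/\varrho)$, where $\varrho=Ca^{1/\beta}$ is large enough that $2a\psi_x\in\mathcal F(\beta,L/4)$. Then $\varrho/r\to0$.

Let $E$ be the event that the designs of $Y$ are more than $2\varrho$ apart. We first show that $P(E)\to1$. If $Y$ is nonempty, it consists of designs of consecutive ranks, including rank $m$. Suppose that $|Y|\le i$ and that $E$ fails. Then some pair counted by $Z(2a,2\varrho)$ has a first member whose rank is within $i$ of $m$. Given $u$, each pair has this property for at most $2i+1$ values of $m$. By (\ref{eq:count}) and (\ref{eq:pairs}),
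$$P(E^c)\le\frac{1+CA}i+C(2i+1)A(\varrho/r)^{d-1}.$$
Letting $t\to\infty$ and then $i\to\infty$ gives $P(E)\to1$.

On $E$, we turn an optimal measure $\mu$ for $T_L$ into a model-free one. Put $\nu_x=\mu(B(x,\varrho))$ for $x\in Y$, and $\nu_x=0$ otherwise. The balls are disjoint, so $\nu$ has mass at most $T_L$.

A cross pair $(x,y)$ in $Y$ has $\Delta_{xy}\le2a$. For $0\le z\le\Delta_{xy}$, the function $f+z\psi_x-(\Delta_{xy}-z)\psi_y$ lies in $\mathcal F(\beta,L)$ and ties $x$ with $y$. It is an alternative, so
$$\nu_xz^2+\nu_y(\Delta_{xy}-z)^2\ge2\sigma^2.$$
Minimizing over $z$ shows that $\nu$ satisfies (\ref{eq:free}) for this pair.

For any other cross pair, (\ref{eq:cross}) gives $2\Delta_{xy}\ge\max\{D(x),D(y),a\}$. Adding mass $16\sigma^2/\max\{D(x),a\}^2$ at every design $x$ therefore makes (\ref{eq:free}) hold for all cross pairs. Using $T_\infty\ge2\sigma^2/\gamma^2$, we obtain on $E$
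$$0\le1-\frac{T_L}{T_\infty}\le8\Big(\frac\gamma{\bar\gamma}\Big)^2\cdot\bar\gamma^2\sum_{x\in\mathcal X}\max\{D(x),a\}^{-2}.$$
By (\ref{eq:trunc}), the last factor has expectation at most $C/A+C\bar\gamma^2\Psi$. The ratio $\gamma/\bar\gamma$ is bounded in probability and does not depend on $A$. Letting $t\to\infty$ and then $A\to\infty$ proves (c).

\section*{Proof of Theorem 3}

Number the designs so that $S_o=\{x_1,\dots,x_m\}$, with outside neighbors $x_0$ and $x_{m+1}$. The cross pairs $(x_m,x_0)$ and $(x_1,x_{m+1})$ both span a distance $\rho$, and their gaps sum to $2\kappa\rho/t$. Designs are ranked by their distance to $x^*$, so one of these pairs is $(b,b')$. Hence $c/t\le\gamma/\rho\le\kappa/t$, and $h,A\to0$. Here and below, constants may depend on the lower limit in the hypothesis. In both cases of the theorem,
\begin{equation}\label{eq:A}
\frac Ah=\frac\gamma\rho-\frac L6\Big(h^2-\frac{\rho^2}4\Big)\ge\frac{2\gamma}{3\rho}.
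\end{equation}

\emph{Lower bound on $T_L$.} Let $\mathcal E(z)=(3z-z^3)/2$ on $[-1,1]$, extended by $\mathcal E(z+2)=-\mathcal E(z)$. This function is $C^2$, is bounded by $1$, and has a $3$-Lipschitz second derivative. Put $\phi(x)=A\,\mathcal E((x-\bar x)/h)$. In both cases $3A/h^3\le L$ and $\phi(\bar x+\rho/2)-\phi(\bar x-\rho/2)=\gamma$. Since $f$ is quadratic, one of $f\pm\phi$ is an alternative. So every allocation has rate at most $A^2/(2\sigma^2)$.

\emph{Upper bound on $T_L$.} Fix a small $\eta<2\kappa$. For large $t$, choose $h'\in[h,h+1/t)$ such that $z_\pm=\bar x\pm h'$ are designs. Give each of them proportion $(1-\eta)/2$, and spread $\eta$ equally over $\mathcal X$. Let $g=f+\phi$ be an alternative, so that $\phi''$ is $L$-Lipschitz.

Case I: $|\phi''|>\eta$ somewhere. Then $\phi''$ has constant sign and $|\phi''|\ge\eta/2$ on an interval of length $\min\{1,\eta/(2L)\}$. Second differences with a step of about a third of this length are bounded away from zero. Hence $t^{-1}\sum_x\phi(x)^2\ge c(\eta)>0$ for large $t$. Since $A\to0$, we get $\sum_x\alpha_x\phi(x)^2\ge A^2$.

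Case II: $|\phi''|\le\eta$ everywhere. Then $g$ is strictly convex. If $g(x_0)>g(x_m)$ and $g(x_{m+1})>g(x_1)$, convexity would order all cross pairs correctly. So $\phi$ changes by at least $\gamma$ across one of these two pairs. Define
$$\xi(v)=\frac{\phi(\bar x+v)-\phi(\bar x-v)}{2v}=\frac12\int_0^1\big(\phi'(\bar x+zv)+\phi'(\bar x-zv)\big)\,dz.$$
The two pairs differ by a shift of $1/t$, so $|\xi(\rho/2)|\ge\gamma/\rho-\eta/t$. Differentiating the integral gives $|\xi'(v)|\le Lv/3$. Also $h'^2-h^2=o(1/t)$. With (\ref{eq:A}), we obtain
$$|\xi(h')|\ge\frac\gamma\rho-\frac\eta t-\frac L6\Big(h'^2-\frac{\rho^2}4\Big)\ge(1-C\eta-o(1))\frac Ah.$$
Finally, $(\phi(z_+)^2+\phi(z_-)^2)/2\ge h'^2\xi(h')^2$.

The two cases show that the rate is at least $(1-C\eta-o(1))A^2/(2\sigma^2)$. Letting $\eta\to0$ slowly completes the proof.

\section*{Proof of Theorem 4}

\emph{(a)} There are at most $J$ stages, and each uses at most $n/J$ replications. Given the past, a sample mean at level $j$ errs by more than $a_j$ with probability at most $2e^{-\lambda}=\delta/(tJ)$. So with probability at least $1-\delta$, no sample mean does. We work on this event.

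Call stage $(j,w)$ \emph{valid} if $w\le w_j$. Suppose that all earlier decisions are correct, so that $m'=|V\cap S_o|$. In a valid stage, Lemma 2 shows that $x$ beats $y$ only if $f(x)<f(y)$. A design of $S_n$ thus beats fewer than $|V|-m'$ designs, and a design of $S_o$ is beaten by fewer than $m'$ designs. So the new decisions are correct.

Each design that remains undecided belongs to a cross pair $(x,y)$ in which $x$ did not beat $y$. By Lemma 2 and (\ref{eq:cross}), this pair satisfies
\begin{equation}\label{eq:surv}
\max\{D(x),D(y)\}\le2\Delta_{xy}\le4C_1a_j\min\{1,|x-y|/w\}.
\end{equation}

We show by induction that stage $(j,w_j)$ is affordable at each step of Loop 1. The stage actually run is then valid. Let $v_j$ be the number of support designs that $(j,w_j)$ requires. At the first step, $4^jv_j\le4^{j^*-I}t\le4^{j^*}$.

At a later step, (\ref{eq:surv}) for the previous stage gives $D\le8C_1a_j\le a_{j-q}$ on $V$. Hence $V\subset U_{j-q}\cup B(b,\ell_{j-q})$. This set is covered by $1+N_{j-q}$ balls of radius $\ell_{j-q}\le2^{q+1}w_j$, so $v_j\le C_2(1+N_{j-q})$. At every step, therefore,
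$$4^jv_j\le C_2(4^{j^*}+4^qH).$$
If $j\ge0$, the stage costs at most $3\cdot4^j\lambda v_j$. If $j<0$, rounding adds at most $v_j$ replications, and $v_j\le CG$ because $w_j>\ell_0/2$ and $v_j\le t$. In both cases the cost is at most
$$3C_24^{j^*}\lambda+C(\lambda H+G)\le n/J,$$
by the choice of $j^*$ and by (\ref{eq:budget}) with a large constant. This completes the induction.

Since $V$ only shrinks, stage $(j^*,w_{j^*})$ is also affordable in Loop 2. It is valid, and so are all the stages before it. Suppose that some design is still undecided after it. One member $z$ of the corresponding cross pair has $|z-b|\ge|x-y|/2$. Then (\ref{eq:surv}), $w_{j^*}>\ell_{j^*}/2$ and (\ref{eq:scale}) give
$$D(z)\le16C_1e_{j^*}(|z-b|)\le e_{j^*-s}(|z-b|).$$
So $U_{j^*-s}\ne\emptyset$, and $H\ge4^{j^*-s}\ge cn/(J\lambda)$. This contradicts (\ref{eq:budget}) when its constant is large. Hence all designs have been decided correctly, and later stages change nothing.

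\emph{(b)} Let $x^\pm$ be two designs adjacent along the first axis, with $x_1^-<x_1^+$ and midpoint $z$. For $A,\kappa>0$ and $0\le i\le\log_2k$, define
$$f_0(x)=\kappa\|x-z\|_2^2+A(x_1-z_1),\qquad g_i(x)=f_0(x)-2^{i+1}A(x_1-z_1)\,\psi(2^i(x-z)).$$
Then $f_0\in\mathcal F(\beta,0)$, and $g_i\in\mathcal F(\beta,L_i)$ with $L_i=CA2^{i\beta}$. Choose $A\le\sigma$ so small that every $L_i\le\sigma$.

Next choose $\kappa$ so large that $x^\pm$ are the two best designs of each response, and that the other designs contribute at most $1$ to $H$. The best design of $f_0$ is $x^-$, with gap $A/k$. The best design of $g_i$ is $x^+$, with gap at least $2^iA/k$.

Under $g_i$, the runner-up lies in $U_j$ only if $\max\{a_j,L_i^{1/\beta}a_j^{1-1/\beta}\}\ge2^iA$, which forces $a_j\ge cA$. The same conclusion holds under $f_0$. So all these responses have $H\le H_0=C\sigma^2/A^2$.

At every $x$,
$$\sum_i(g_i(x)-f_0(x))^2\le4A^2\sum_{i:\,2^i|x-z|<1}4^i|x-z|^2\le\frac{16}3A^2.$$
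Apply (\ref{eq:kl}) to $f_0$ and $g_i$, with $E$ the event that $x^+$ is selected, and sum over $i$. This gives
$$\frac{8nA^2}{3\sigma^2}\ge\log_2k\cdot\log\frac1{2.4\delta}.$$
Since $t=k^d$ and $\delta\le1/4$, we conclude that $n\ge cH_0\log t\,\log(1/\delta)$.

\end{document}
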